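# Individual Fairness Removes the Need to Explore in Online Influence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair online influence maximization, a learner seeds a network repeatedly and tries to maximize a welfare function without knowing the activation probabilities. We determine the minimax regret for the isoelastic welfare family when the learner samples $K\ge2$ seeds from a distribution or splits a divisible budget. The answer is a dichotomy. If welfare is inequality-averse over *individuals*, no exploration is needed: optimizing for the empirical network has regret $O(\log T)$, uniformly over all activation probabilities. We also find the exact order in the number $n$ of nodes. For Nash welfare, fixed $K$ and long horizons, the minimax regret is $\Theta(n^3\log T)$. If even two individuals of a large network are pooled into a group, or if the objective is total spread, the same rule can have linear regret, and the minimax regret is $T^{1/3}$ up to a logarithmic factor. Both rates improve on the known $\sqrt T$ guarantees and are attained in polynomial time.

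## 1 Introduction

Influence maximization (IM) asks which nodes of a network should receive a message first so that it travels far (Kempe et al., 2003). Its fair variants also ask who is reached (Tsang et al., 2019; Fish et al., 2019; Rahmattalabi et al., 2021). X. Wang et al. (2025) introduced the online fair problem, in which activation probabilities are learned from cascades. They identify the balance between exploration and exploitation under fairness as a central challenge. They treat group fairness and leave individual fairness open.

One might expect individual fairness to be the hardest case, since it protects the most parties. We show that it is the easiest. A node that receives the message reveals its outgoing edges, so a policy that serves everyone also observes everyone.

Three obstacles separate this observation from a logarithmic bound. First, the learner can only be fair in its *estimated* network, and may keep missing nodes that it believes it reaches. Second, the regret of a round must be quadratic in the estimation error. Yet the objective need not be strongly concave, and an optimal action may leave most nodes unseeded. Third, the bound must survive arbitrarily small activation probabilities.

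Let $\alpha\le1$ be the welfare parameter, where $\alpha=1$ is total spread and $\alpha=0$ is Nash welfare. For $\alpha<1$, put $\kappa=\max\{1-\alpha,\,1/(1-\alpha)\}$. Our results for the two seeding schemes of Section 3 are as follows.

- **Individual fairness.** For every $\alpha<1$, a plug-in rule has logarithmic regret. For fixed $K$ and $\alpha$, the minimax regret over all $n$-node networks is $\Theta(n^{2+\kappa}\log T)$ as $T\to\infty$ (Theorems 1–3).
- **Every other case.** For all other partitions into groups, and for $\alpha=1$, the minimax regret is $\tilde\Theta(T^{1/3})$ once $n/K$ exceeds a constant depending on $\alpha$. The plug-in rule can have linear regret (Theorems 4 and 5).
- **Computation.** Both rates are attained in polynomial time, with no approximation factor in the regret (Appendix A.7).

These rates compare the learner with the best action of its seeding scheme. They are not claims about deterministic seed sets, where two nearly tied sets form an ordinary two-armed bandit.

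## 2 Related Work

**Fair influence maximization.** Rahmattalabi et al. (2021) proposed the welfare family that we use. Becker et al. (2020) introduced randomized seeding with fairness measured ex ante, and we follow that convention. The online bounds of X. Wang et al. (2025) concern groups and depend on inverse triggering probabilities. Their main theorems also depend on reward gaps.

**Online influence maximization.** Optimistic algorithms were developed by Chen et al. (2016), Wen et al. (2017), Q. Wang & Chen (2017) and Liu et al. (2022). The framework of Q. Wang & Chen allows continuous actions and gives $\tilde O(mn\sqrt T)$ for total spread on $m$ edges. Pasteris et al. (2024) use the same sampled seeding as we do and obtain $\sqrt T$ regret for coverage rewards, with an adversary and weaker feedback. The concavity of such schemes goes back to Dughmi et al. (2011). We know of no published exact-regret bound below $\sqrt T$ that is uniform over activation probabilities.

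**Free exploration and fast rates.** Sarıtaç & Tekin (2017) show that greedy play suffices if *every* action triggers every edge with probability bounded below. Their gap-free rate is $\sqrt T$. We make no such assumption. Berthet & Perchet (2017) obtain fast bandit rates from strong convexity and an interior optimum. Bachoc et al. (2025) combine curvature, an interior optimum and optimism to get polylogarithmic regret for splitting a budget among separate tasks. Our optimum can lie on the boundary, and our curvature can vanish. In general multi-agent bandits, the geometric-mean objective has regret exponent $(N-1)/N$ for $N$ agents (Zhang et al., 2024).

## 3 Background

**Influence maximization.** Let $G=(V,E)$ be a simple directed graph with $n$ nodes, $m\ge1$ edges and weights $\mu\in[0,1]^E$. In the independent cascade model, each edge $e$ is *live* independently with probability $\mu_e$. Let $R_v$ be the set of nodes with a live path to $v$, including $v$. A seed set $S$ activates $v$ exactly when it meets $R_v$.

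**Seeding schemes.** A scheme has a compact convex action set $\mathcal X$ in a Euclidean space. Each action $x$ specifies a distribution of $S$. The *miss probabilities* $q_x(R)=\Pr(S\cap R=\emptyset)$ are known and continuously differentiable in $x$. Node $v$ is activated with probability
$$u_v^\mu(x)=1-\mathbb E_\mu\, q_x(R_v).$$
For each $v$, some known action $x^v$ seeds $v$ with probability at least $\beta>0$. We put $x^0=\frac1n\sum_vx^v$.

In the two *basic schemes*, $\mathcal X$ is the probability simplex on $V$, the budget $K\ge2$ is an integer, and $q_x(R)=1-g(\sum_{v\in R}x_v)$.

- **Sampled seeding.** Draw $K$ seeds independently from $x$. Here $g(z)=1-(1-z)^K$ and $\beta=1$.
- **Budget splitting.** Node $v$ receives budget $Kx_v$ and becomes a seed independently with probability $1-e^{-Kx_v}$. Here $g(z)=1-e^{-Kz}$ and $\beta=1-e^{-K}$. This is a marketing strategy in the sense of Kempe et al. (2003).

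Given any distribution over $K$-element seed sets, take $x_v=\Pr(v\in S)/K$. Since $g(z)\ge(1-1/e)\min\{1,Kz\}$, either scheme then gives every node at least a $1-1/e$ fraction of its original activation probability.

**Online IM.** The learner knows $G$ but not $\mu$. In round $t$ it plays $x_t\in\mathcal X$ and observes the state of every edge leaving an activated node. Let $N_{e,t}$ count the observations of $e$ before round $t$. Let $\hat\mu_{e,t}$ be their mean, or $0$ if there are none.

**Divergences.** For finite distributions, write
$$H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2,\qquad \delta(P,Q)=\sum\frac{(P-Q)^2}{P+Q}.$$
Then $H^2\le\delta\le2H^2$ and $\delta\le2$, and total variation distance is at most $H$. Numbers in $[0,1]$ stand for Bernoulli distributions.

## 4 The Learning Framework

### 4.1 Fairness Objectives

Fix a partition of $V$ into groups, and let $u_c^\mu$ be the average of $u_v^\mu$ over group $c$. Let $\phi(z)=z^\alpha/\alpha$, or $\phi(z)=\ln z$ if $\alpha=0$. The reward is
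$$r_\mu(x)=\sum_c|c|\,\phi\big(u^\mu_c(x)\big).\tag{1}$$
*Individual fairness* means that $\alpha<1$ and all groups are singletons. With $x^*$ maximizing $r_\mu$ over $\mathcal X$, the regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t\le T}\big[r_\mu(x^*)-r_\mu(x_t)\big].\tag{2}$$
Let $\mathrm{Reg}^*(T)$ be its minimax value over all graphs on $V$ and all weights.

**Definition 1 (Oracle).** Given weights $\nu$ and a tolerance $\eta\in[0,1]$, $\mathrm{Oracle}(\nu,\eta)$ returns an action $x$ with the following property. The numbers $w_v=w_c=\phi'(u^\nu_c(x))$, for $v\in c$, are finite, and
$$\sum_vw_v\,\nabla u_v^\nu(x)\cdot(x'-x)\le\eta\qquad\text{for all }x'\in\mathcal X.\tag{3}$$

We use the constants
$$\Lambda=(2n/\beta)^{\max\{1,1-\alpha\}},\quad \rho=\Lambda^{-1/(1-\alpha)},\quad \gamma_t=(t+1)^{-2},\quad B_t=n\big[\phi(1)-\phi(\gamma_t\beta/n)\big].\tag{4}$$
For $\alpha=1$ we set $\rho=1$. For $\alpha<1$, note that $\Lambda/\rho=(2n/\beta)^{1+\kappa}$. Throughout, $C$ denotes an absolute constant and $C_\alpha$ a constant depending only on $\alpha$.

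### 4.2 Algorithms

> **Algorithm 1: Plug-in seeding.** In each round $t$:
> 1. Compute $\hat x_t=\mathrm{Oracle}(\hat\mu_t,\gamma_t)$.
> 2. Play $x_t=(1-\gamma_t)\hat x_t+\gamma_tx^0$.

The total weight ever placed on $x^0$ is below one. Its only purpose is to keep the reward finite when $\alpha\le0$. For groups we use an optimistic algorithm of the kind proposed by X. Wang et al. (2025).

> **Algorithm 2: Optimistic seeding.** Let $L=\ln(2mT^2(1+B_T))$. In each round $t$:
> 1. If some $N_{e,t}<128mL/\rho$, play $x^0$ and end the round.
> 2. Set $\bar\mu_{e,t}=\max\{z\in[0,1]:N_{e,t}H^2(z,\hat\mu_{e,t})\le L\}$.
> 3. Compute $\hat x_t=\mathrm{Oracle}(\bar\mu_t,\gamma_t)$ and play $x_t=(1-\gamma_t)\hat x_t+\gamma_tx^0$.

## 5 Theoretical Analysis

We assume the following condition on the seeding scheme.

**Condition 1 (Curvature).** *For every $R\subseteq V$, the function $x\mapsto\sqrt{q_x(R)}$ is convex.*

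Both basic schemes satisfy it. So does any scheme that seeds nodes independently with log-convex failure probabilities, such as continuous budget allocation over known channels (Staib & Jegelka, 2017).

Write $q=q_x(R)$ and $q'=q_{x'}(R)$. Condition 1 gives
$$q_{(1-s)x+sx'}(R)\le(1-s)q+sq'-s(1-s)(\sqrt{q'}-\sqrt q)^2 .$$
Differentiating at $s=0$ yields
$$q'-q-\nabla q_x(R)\cdot(x'-x)\ \ge\ (\sqrt{q'}-\sqrt q)^2\ \ge\ \tfrac14(q'-q)^2.\tag{5}$$

In particular, $u_v^\mu$ and $r_\mu$ are concave, and $u^\mu_v(x^0)\ge\beta/n$. Hence the mixed action $x_t$ has three properties:

- $u_v^\mu(x_t)\ge\frac34u_v^\mu(\hat x_t)$ for all $v$;
- its regret is at most $B_t$;
- its regret exceeds that of $\hat x_t$ by at most $\gamma_tB_0$.

An exact maximizer of $r_\nu$ satisfies Definition 1 with $\eta=0$. Indeed, for $\alpha<1$ no group has zero utility there, because moving toward $x^0$ would have infinite slope.

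### 5.1 Fairness Analysis

**Coverage.** A fair action leaves no node with large weighted influence. For $\alpha=0$, the argument is that of proportional fairness (Kelly, 1997).

**Lemma 1.** *Let $x=\mathrm{Oracle}(\nu,\eta)$.*

*(a) For every $x'$, the function $d=q_x-q_{x'}$ satisfies $\sum_vw_v\,\mathbb E_\nu[d(R_v)+d(R_v)^2/4]\le\eta$.*

*(b) For every node $j$, $\sum_vw_v\Pr_\nu(j\in R_v)\le\Lambda$. Thus $1\le w_v\le\Lambda$, and if $\alpha<1$, then $u_c^\nu(x)\ge\rho$ for every group.*

*Proof.* Part (a) follows from (3) and (5).

For (b), let $\lambda$ be the largest of the sums, attained at $j$. Then $\lambda\ge\max_vw_v\ge1$. Apply (a) with $x'=x^j$. Since $u_v^\nu(x^j)\ge\beta\Pr_\nu(j\in R_v)$,
$$\beta\lambda\le1+\sum_c|c|\,w_cu_c^\nu(x).$$
Now use $w_c\le u_c^{\alpha-1}$. If $\alpha\ge0$, then $w_cu_c\le1$, so $\beta\lambda\le2n$. If $\alpha<0$, then $w_cu_c\le w_c^{-\alpha/(1-\alpha)}\le\lambda^{-\alpha/(1-\alpha)}$, so $\beta\lambda^{1/(1-\alpha)}\le2n$. ∎

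**Comparing networks.** Let $H_v(\nu,\nu')$ be the Hellinger distance between the laws of $R_v$ under $\nu$ and $\nu'$. The next lemma is an instance of Hellinger subadditivity (cf. Jayram, 2009). We include a proof.

**Lemma 2.** *For all weights $\nu,\nu'$, nodes $v$, groups $c$ and seed distributions $x$,*
$$H_v^2(\nu,\nu')\le4\sum_{e=(i,j)}\Pr\nolimits_\nu(j\in R_v)\,\delta(\nu_e,\nu'_e),\tag{6}$$
$$\Big(\sqrt{u_c^\nu(x)}-\sqrt{u_c^{\nu'}(x)}\Big)^2\le4\sum_{e=(i,j)}u_i^\nu(x)\,\delta(\nu_e,\nu'_e).\tag{7}$$

*Proof.* Consider any procedure that reveals distinct edges adaptively. Let $P,Q$ be the laws of its transcript under $\nu,\nu'$. Put equal prior weights on the two hypotheses, and let $\pi$ be the current posterior weight of $\nu$.

Suppose that the next edge has laws $p,p'$, and set $\bar p=\pi p+(1-\pi)p'$. Under $\nu$, the expected increase of $\pi$ is
$$\pi(1-\pi)^2\sum\frac{(p-p')^2}{\bar p}\le\delta(p,p'),$$
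because $\bar p\ge\pi(1-\pi)(p+p')$. The total expected increase is $\sum P^2/(P+Q)-\frac12=\delta(P,Q)/4$. Therefore
$$H^2(P,Q)\le4\sum_e\Pr\nolimits_\nu(e\text{ is revealed})\,\delta(\nu_e,\nu_e').$$

For (6), search backward from $v$, revealing all edges that enter discovered nodes. For (7), draw the seeds and a uniform member of $c$, and reveal the cascade forward. In both cases, apply data processing. ∎

**Quadratic smoothness.** The loss from optimizing in the wrong network is of second order, with no gap or strong concavity assumption.

**Lemma 3.** *Let $x=\mathrm{Oracle}(\nu,\eta)$.*

*(a) For all $\nu'$ and $x'$,*
$$\sum_vw_v\big[u_v^{\nu'}(x')-u_v^{\nu'}(x)\big]\le\eta+20\Lambda\sum_e\delta(\nu_e,\nu'_e).$$

*(b) If $\alpha=1$, or if $u_c^\mu(x)\ge u_c^\nu(x)/4$ for all $c$, then*
$$r_\mu(x^*)-r_\mu(x)\le\sum_vw_v\big[u_v^\mu(x^*)-u_v^\mu(x)\big]+C_\alpha\sum_c|c|\,w_c\Big(\sqrt{u_c^\mu(x)}-\sqrt{u_c^\nu(x)}\Big)^2.$$

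*Proof.* **P1: Changing the network.** We have $P-Q=(\sqrt P-\sqrt Q)^2+2\sqrt Q(\sqrt P-\sqrt Q)$. So for $|d|\le1$,
$$|\mathbb E_Pd-\mathbb E_Qd|\le H^2(P,Q)+2H(P,Q)\sqrt{\mathbb E_Qd^2}\le5H^2(P,Q)+\tfrac14\mathbb E_Qd^2.\tag{8}$$
Take $d=q_x-q_{x'}$, and let $P,Q$ be the laws of $R_v$ under $\nu',\nu$. By Lemma 1(a), the left side of (a) is at most $\eta+5\sum_vw_vH_v^2$. By (6) and Lemma 1(b),
$$\sum_vw_vH_v^2(\nu,\nu')\le4\Lambda\sum_e\delta(\nu_e,\nu'_e).\tag{9}$$

**P2: Linearizing the welfare.** Put $a=u_c^\nu(x)$ and $b=u_c^\mu(x)$. For every $z$, concavity gives
$$\phi(z)-\phi(b)\le\phi'(a)(z-b)+\big[\phi(a)+\phi'(a)(b-a)-\phi(b)\big].$$
The bracket vanishes if $\alpha=1$. Otherwise, its ratio to $\phi'(a)(\sqrt b-\sqrt a)^2$ depends only on $b/a$. That ratio is continuous, with finite limits at $1$ and $\infty$, so it is bounded on $[1/4,\infty)$. Take $z=u_c^\mu(x^*)$ and sum over groups. ∎

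**Fairness supplies the observations.** For $e=(i,j)$, let $p_{e,t}=u_i^\mu(x_t)$ be the conditional probability of observing $e$ in round $t$. Define
$$\delta_{e,t}=\delta(\mu_e,\hat\mu_{e,t}),\qquad D_t=\sum_e\delta_{e,t},\qquad I_t=\sum_ep_{e,t}\delta_{e,t}.$$
Call round $t$ *good* if $I_t\le\rho/24$, and *bad* otherwise. In each round, either the learner really reaches everyone, or it observes the errors that misled it. This resembles the explore-or-exploit argument of Kearns & Singh (2002).

**Lemma 4.** *Let $\rho\in(0,1]$. Suppose that in every round a learner forms seed distributions $\hat x_t,x_t$ and plays $x_t$, where for all $v$,*
$$u_v^{\hat\mu_t}(\hat x_t)\ge\rho,\qquad u_v^\mu(x_t)\ge\tfrac34u_v^\mu(\hat x_t).$$

*(a) $\mathbb E\sum_{t\le T}I_t\le m(3+\ln T)$.*

*(b) In a good round, $u_v^\mu(\hat x_t)\ge u_v^{\hat\mu_t}(\hat x_t)/4$ for all $v$, and $p_{e,t}\ge\rho/6$ for all $e$. Hence $D_t\le6I_t/\rho$.*

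*(c) Let $\mathcal A_t$ be the event that round $t$ is good and all $N_{e,t}\ge\rho t/50$. For $t\ge t_0=\lceil(Cm/\rho^2)^3\rceil$, we have $\Pr(\mathcal A_t^c)\le3mt\,e^{-t^{1/4}}$.*

*Proof.* **P1: Total error.** Generate the observations of each edge from its own i.i.d. sequence, and let $\hat\mu_e^{(k)}$ be the mean of the first $k$ entries. If $f_k\ge0$ depends only on those entries, then
$$\mathbb E\sum_{t\le T}p_{e,t}f_{N_{e,t}}=\mathbb E\sum_{t\le T}\mathbf 1\{e\text{ is observed in round }t\}f_{N_{e,t}}\le\sum_{k<T}\mathbb Ef_k.\tag{10}$$
Take $f_k=\delta(\mu_e,\hat\mu_e^{(k)})$. Then $f_0\le2$. For $k\ge1$ we have $\mathbb Ef_k\le1/k$, because $f_k\le(\hat\mu_e^{(k)}-\mu_e)^2/(\mu_e(1-\mu_e))$, and $f_k=0$ if $\mu_e\in\{0,1\}$.

**P2: Good rounds.** By (7) with $\nu=\mu$,
$$\Big(\sqrt{u_v^\mu(\hat x_t)}-\sqrt{u_v^{\hat\mu_t}(\hat x_t)}\Big)^2\le\tfrac{16}3I_t\le\tfrac\rho4\le\tfrac14u_v^{\hat\mu_t}(\hat x_t).$$
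This gives the first claim of (b), and then $p_{e,t}\ge3\rho/16\ge\rho/6$.

Part (c) is proved in Appendix A.2. ∎

### 5.2 Regret Analysis

**Theorem 1 (Individual fairness regret).** *Under individual fairness, for every graph, every $\mu$ and every $T$, Algorithm 1 satisfies*
$$\mathrm{Reg}(T)\le C_\alpha\,m\,(n/\beta)^{1+\kappa}\ln T+(2n/\beta)^{C_\alpha}.$$
*For Nash welfare and either basic scheme, $\mathrm{Reg}(T)=O(mn^2(\ln T+\ln^2n))$.*

*Proof.* Lemma 4 applies by Lemma 1(b). In a good round, apply both parts of Lemma 3. Bound each square in Lemma 3(b) by $H_v^2$, using data processing, and then use (9). This gives
$$r_\mu(x^*)-r_\mu(\hat x_t)\le\gamma_t+C_\alpha\Lambda D_t.\tag{11}$$
By Lemma 4(a,b), good rounds cost at most $1+B_0+C_\alpha(\Lambda/\rho)\,m(3+\ln T)$ in expectation.

By Lemma 4(a,c), bad rounds cost at most
$$\frac{24m(3+\ln t_0)}{\rho}\,B_{t_0}+\sum_{t>t_0}3mt\,B_t\,e^{-t^{1/4}}.$$
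Since $B_t$ is polynomially bounded in $t$ and $n/\beta$, and $m\le n^2$, this is at most $(2n/\beta)^{C_\alpha}$. For Nash welfare and a basic scheme, $B_t=O(n\ln(nt))$ and $1/\rho=O(n)$, so it is $O(mn^2\ln^2n)$. ∎

At long horizons the number of edges does not matter.

**Theorem 2 (Edge-free leading term).** *Under individual fairness, Algorithm 1 satisfies*
$$\mathrm{Reg}(T)\le C_\alpha\,(n+\dim\mathcal X)\,(n/\beta)^{1+\kappa}\ln T+C',$$
*where $C'$ depends on $n$, $\alpha$ and the scheme, but not on the edges, $\mu$ or $T$.*

**Theorem 3 (Individual fairness lower bound).** *For individual fairness, either basic scheme and $n\ge8$,*
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}^*(T)}{\ln T}\ge c_{K,\alpha}\,n^{2+\kappa},$$
*where $c_{K,\alpha}>0$. This already holds on a graph with $n$ edges.*

The proofs are in Appendices A.3 and A.4. The basic schemes have $\dim\mathcal X=n-1$, so the two bounds match. We now turn to all remaining objectives.

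**Theorem 4 (Group fairness regret).** *For every partition, every $\alpha\le1$, every graph and every $\mu$, Algorithm 2 satisfies*
$$\mathrm{Reg}(T)\le C\,m\Lambda\,T^{1/3}L^{2/3}+(2n/\beta)^{C_\alpha}L^2,\qquad L\le C_\alpha\ln(2nT/\beta).$$

For total spread and a basic scheme, the leading term is $\tilde O(mnT^{1/3})$, compared with the earlier $\tilde O(mn\sqrt T)$.

**Theorem 5 (Group fairness lower bound).** *Take either basic scheme and $n\ge2K\lceil2e\cdot4^{1-\alpha}\rceil$. Suppose that $\alpha=1$, or that some group has at least two members. Then*
$$\liminf_{T\to\infty}\mathrm{Reg}^*(T)/T^{1/3}>0.$$
*Moreover, Algorithm 1 has linear regret on some fixed instance.*

The proofs are in Appendices A.5 and A.6.

**Maximin fairness without curvature.** Lemma 4 does not use Condition 1. Suppose that the learner may play any distribution over $K$-element sets, with reward $\min_vu_v^\mu$. Let it play an $a$-approximate maximizer for $\hat\mu_t$, such as the one computed by Becker et al. (2020). A uniform seed set has value at least $K/n$, so Lemma 4 applies with $\rho=aK/n$.

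By (6), every utility is estimated within $2\sqrt{D_t}$. The shortfall from $a$ times the optimum is thus at most $4\sqrt{6I_t/\rho}$ in a good round, and at most $1\le\sqrt{24I_t/\rho}$ in a bad one. By Cauchy–Schwarz, its expected total is at most $10\sqrt{mT(3+\ln T)/\rho}$. So individual maximin fairness also permits sublinear approximate regret without exploration.

## 6 Conclusion and Future Work

For sampled seeding and budget splitting on large networks, the minimax regret is logarithmic exactly when welfare is inequality-averse and every individual is counted separately. In that case the fair action itself collects the necessary data. In every other case the regret exponent is $1/3$.

Three quantitative gaps remain. We have not matched the dependence on $K$. The additive constant in Theorem 2 may be exponential in $n$, although the one in Theorem 1 is polynomial. Theorems 4 and 5 match only in $T$, and only up to a factor $\log^{2/3}T$. Feedback that reveals nodes but not edges is also left open.

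## References

- Bachoc, Cesa-Bianchi, Cesari, Colomboni (2025). Online budget allocation with censored semi-bandit feedback. arXiv:2508.05844.
- Becker, D'Angelo, Ghobadi, Gilbert (2020). Fairness in influence maximization through randomization. arXiv:2010.03438.
- Berthet, Perchet (2017). Fast rates for bandit optimization with upper-confidence Frank-Wolfe. NeurIPS.
- Chen, Wang, Yuan, Wang (2016). Combinatorial multi-armed bandit and its extension to probabilistically triggered arms. JMLR.
- Dughmi, Roughgarden, Yan (2011). From convex optimization to randomized mechanisms. STOC.
- Fish et al. (2019). Gaps in information access in social networks. WWW.
- Gill, Levit (1995). Applications of the van Trees inequality. Bernoulli.
- Jayram (2009). Hellinger strikes back. APPROX-RANDOM.
- Kearns, Singh (2002). Near-optimal reinforcement learning in polynomial time. Machine Learning.
- Kelly (1997). Charging and rate control for elastic traffic. European Transactions on Telecommunications.
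- Kempe, Kleinberg, Tardos (2003). Maximizing the spread of influence through a social network. KDD.
- Lattimore, Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- Liu, Zuo, Wang, Joe-Wong, Lui, Chen (2022). Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms. NeurIPS.
- Pasteris, Rumi, Vitale, Cesa-Bianchi (2024). Sum-max submodular bandits. AISTATS.
- Rahmattalabi et al. (2021). Fair influence maximization: a welfare optimization approach. AAAI.
- Sarıtaç, Tekin (2017). Combinatorial multi-armed bandit with probabilistically triggered arms: a case with bounded regret. arXiv:1707.07443.
- Schramm, Steif (2010). Quantitative noise sensitivity and exceptional times for percolation. Annals of Mathematics.
- Staib, Jegelka (2017). Robust budget allocation via continuous submodular functions. ICML.
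- Tsang, Wilder, Rice, Tambe, Zick (2019). Group-fairness in influence maximization. IJCAI.
- Q. Wang, Chen (2017). Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. NeurIPS.
- X. Wang, S. Zhang, Aguilar Escamilla, Wu, X. Zhang, Kang, H. Wang (2025). Fair online influence maximization. TMLR.
- Wen, Kveton, Valko, Vaswani (2017). Online influence maximization under independent cascade model with semi-bandit feedback. NeurIPS.
- Zhang, Deo-Campo Vuong, Luo (2024). No-regret learning for fair multi-agent social welfare optimization. arXiv:2405.20678.

# A Appendix

## A.1 Quoted Results

**Chernoff bound.** For $k\ge1$ and $z>0$, $\Pr(k\,\mathrm{KL}(\hat\mu_e^{(k)}\|\mu_e)>z)\le2e^{-z}$. Since $H^2\le\mathrm{KL}$,
$$\Pr\big(kH^2(\hat\mu_e^{(k)},\mu_e)>z\big)\le2e^{-z}.\tag{12}$$

**Van Trees inequality** (Gill & Levit, 1995). Let $\theta$ have a smooth density on a compact interval, vanishing at the endpoints, with finite Fisher information $J_0$. Let the data follow a regular model with Fisher information $J(\theta)$. For smooth $\psi$, every estimator satisfies
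$$\mathbb E(\hat\psi-\psi(\theta))^2\ge\frac{(\mathbb E\psi'(\theta))^2}{\mathbb EJ(\theta)+J_0}.$$

**Bretagnolle–Huber inequality** (Lattimore & Szepesvári, 2020, Theorem 14.2). Every event $A$ satisfies $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$.

## A.2 Proof of Lemma 4(c)

Put $z=t^{1/4}$ and $\sigma_{e,s}=\sum_{s'<s}p_{e,s'}$. The process $\exp(\sigma_{e,s}/2-N_{e,s})$ is a supermartingale, because $1-(1-1/e)p\le e^{-p/2}$. Apply its maximal inequality, and apply (12) for each $k<t$. With probability at least $1-3mte^{-z}$, for all $e$ and $s\le t$,
$$N_{e,s}\ge\frac{\sigma_{e,s}}2-z,\qquad \delta_{e,s}\le\frac{4z}{N_{e,s}+1}.$$

On this event $1+\sigma_{e,s}\le3z(N_{e,s}+1)$, so $\delta_{e,s}\le12z^2/(1+\sigma_{e,s})$. Using $y\le2\ln(1+y)$ on $[0,1]$ and telescoping,
$$\sum_{s<t}I_s\le12z^2\sum_e\sum_{s<t}\frac{p_{e,s}}{1+\sigma_{e,s}}\le24m\sqrt t\,\ln t.$$
So at most $576m\sqrt t\ln t/\rho$ earlier rounds are bad. For $t\ge t_0$ this is at most $(t-1)/2$. Lemma 4(b) then gives $\sigma_{e,t}\ge(t-1)\rho/12$. Consequently $N_{e,t}\ge\rho t/50$ and $I_t\le144m/(\rho\sqrt t)\le\rho/24$. ∎

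## A.3 Proof of Theorem 2

In this subsection, $O(\cdot)$ hides constants depending only on $n$, $\alpha$ and the scheme. The mixing with $x^0$, the rounds before $t_0$, and the events $\mathcal A_t^c$ cost $O(1)$ in total. It remains to bound $\Gamma=r_\mu(x^*)-r_\mu(\hat x_t)$ on $\mathcal A_t$. We show that only a low-dimensional projection of the estimation error matters.

**Step 1: Geometry at the optimum.** Let $u_v^*=u_v^\mu(x^*)$ and $w_v^*=\phi'(u_v^*)$. Lemma 1 applies to $x^*$ with $\nu=\mu$. On functions of pairs $(v,R)$, define
$$\langle h,h'\rangle=\sum_vw_v^*\,\mathbb E_\mu[h(v,R_v)h'(v,R_v)].$$
For any action $x$, write $d=q_x-q_{x^*}=\ell+b$, where $\ell=\nabla q_{x^*}\cdot(x-x^*)$. By (5), $d^2/4\le b=O(1)$. Optimality of $x^*$ gives $\langle1,\ell\rangle\ge0$. By concavity of $\phi$,
$$r_\mu(x^*)-r_\mu(x)\ge\langle1,d\rangle\ge\langle1,b\rangle\ge\tfrac14\|d\|^2.\tag{13}$$

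Let $h_v(v',R)=\mathbf 1\{v'=v\}(1-q_{x^*}(R))$. These functions are orthogonal, and $\|h_v\|^2\le w_v^*u_v^*$. Let $\Pi$ be the orthogonal projection onto the span of all $h_v$ and all possible $\ell$. It is deterministic and has rank at most $n+\dim\mathcal X$.

**Step 2: Moments of the error.** On $\mathcal A_t$, edges with $\mu_e\in\{0,1\}$ are estimated exactly, so we omit them below. For the others, let $\chi_e$ be the live indicator standardized under $\mu$. Put
$$a_e=\frac{\hat\mu_{e,t}-\mu_e}{\sqrt{\mu_e(1-\mu_e)}},\qquad \xi_e(v,R)=\mathbb E_\mu[\chi_e\mid R_v=R],\qquad Z(v,R)=\frac{\Pr_{\hat\mu_t}(R_v=R)}{\Pr_\mu(R_v=R)}-1.$$
The likelihood ratio of the whole live-edge graph is $\prod_e(1+a_e\chi_e)$. Hence
$$Z=\sum_ea_e\xi_e+Z',\qquad \|Z'\|=O\Big(\sum_{A\subseteq E,\ |A|\ge2}\ \prod_{e\in A}|a_e|\Big).$$

Sample means form a reversed martingale, and both $|a_e|$ and $\delta_{e,t}$ are convex functions of the sample mean. Take their suprema over sample sizes $k\ge\rho t/50$. By Doob's $L^2$ inequality and (12), these suprema have second moments $O(1/t)$ and $O(1/t^2)$, respectively. They are independent across edges. With $\varepsilon^2=D_t+\gamma_t$, we obtain
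$$\mathbb E[a_e^2+\|Z\|^2;\mathcal A_t]=O(t^{-1}),\qquad \mathbb E[\varepsilon^4+\|Z'\|^2;\mathcal A_t]=O(t^{-2}).\tag{14}$$

**Step 3: Projecting the regret.** Work on $\mathcal A_t$, with $x=\hat x_t$. Note that $\varepsilon=O(1)$. By (11) and (13), $\Gamma=O(\varepsilon^2)$ and $\|d\|=O(\varepsilon)$. By (6), $H_v(\mu,\hat\mu_t)=O(\varepsilon)$. So $u_v^\mu(x)$ and $u_v^{\hat\mu_t}(x)$ both equal $u_v^*+O(\varepsilon)$. All three numbers are at least $\rho/4$, so $w_v=w_v^*+O(\varepsilon)$. Also, (8) gives $(\mathbb E_\mu-\mathbb E_{\hat\mu_t})d(R_v)=O(\varepsilon^2)$.

Lemma 1(a) gives $\sum_vw_v\mathbb E_{\hat\mu_t}d(R_v)\le\gamma_t$. The first sum in Lemma 3(b) is therefore at most $\gamma_t-\langle d,Z\rangle+O(\varepsilon^3)$.

Next, $u_v^{\hat\mu_t}(x)-u_v^\mu(x)=\langle h_v,Z\rangle/w_v^*+O(\varepsilon^2)$. Since $(\sqrt s-\sqrt{s'})^2\le(s-s')^2/s$, the second sum in Lemma 3(b) is at most
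$$\sum_v\frac{\langle h_v,Z\rangle^2}{w_v^*u_v^*}+O(\varepsilon^3)\le\|\Pi Z\|^2+O(\varepsilon^3).$$

Finally, $d-\Pi d=b-\Pi b$, so by (13),
$$|\langle d,Z\rangle|\le\|d\|\,\|\Pi Z\|+\|b\|\,\|Z\|\le\tfrac12\Gamma+2\|\Pi Z\|^2+\|b\|\,\|Z\|.$$
Combining these bounds gives
$$\Gamma\le C_\alpha\|\Pi Z\|^2+2\|b\|\,\|Z\|+2\gamma_t+O(\varepsilon^3).\tag{15}$$
By (14), the last two terms have summable expectations.

**Step 4: The nonlinear remainder.** Fix a pair $(v,R)$ with $\pi=\Pr_\mu(R_v=R)>0$. We have $b(R)=O(1)$, and (13) gives $\pi b(R)\le\Gamma=O(\varepsilon^2)$. Thus
$$\mathbb E[\pi b(R)^2;\mathcal A_t]=O\big(\min\{\pi,1/(\pi t^2)\}\big).$$
By Cauchy–Schwarz and (14), this pair contributes $O(\min\{\pi^{1/2}t^{-1/2},\pi^{-1/2}t^{-3/2}\})$ to $\mathbb E[\|b\|\|Z\|;\mathcal A_t]$. Splitting at $t=1/\pi$ shows that the sum over $t$ is $O(1)$, whatever the value of $\pi$. There are at most $n2^n$ pairs.

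**Step 5: The leading term.** We use the revealment argument of Schramm & Steif (2010). Given the backward search from $v$, unrevealed $\chi_e$ have mean zero. So for real numbers $z_e$, the variable $\sum_ez_e\xi_e(v,R_v)$ is a conditional expectation of the martingale sum $\sum_{e\text{ revealed}}z_e\chi_e$. That sum has second moment $\sum_{e=(i,j)}z_e^2\Pr_\mu(j\in R_v)$. By Lemma 1(b), $\|\sum_ez_e\xi_e\|^2\le\Lambda\sum_ez_e^2$. Composing this linear map with $\Pi$ and taking its Hilbert–Schmidt norm gives
$$\sum_e\|\Pi\xi_e\|^2\le\Lambda\,(n+\dim\mathcal X).\tag{16}$$

It remains to handle the random sample sizes. For $e=(i,j)$, put $k_e=tu_i^*\ge\rho t$. By (13), $(p_{e,s}-u_i^*)^2$ is at most four times the regret of round $s$. The martingale $N_{e,t}-\sum_{s<t}p_{e,s}$ has variance at most $t$. So Theorem 1 and Cauchy–Schwarz give $\mathbb E(N_{e,t}-k_e)^2=O(t\ln t)$.

Let $\mathcal B_t$ be the event that all $|N_{e,t}-k_e|\le t^{3/4}$. It fails with probability $O(t^{-1/2}\ln t)$. By (14), $\mathbb E[\Gamma;\mathcal A_t\setminus\mathcal B_t]=O(t^{-5/4}\sqrt{\ln t})$, which is summable.

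Let $M_e$ be the sum of the standardized observations of $e$ before round $t$. Revealing edges one at a time shows that the $M_e$ are orthogonal, with $\mathbb EM_e^2=\mathbb EN_{e,t}$. On $\mathcal A_t\cap\mathcal B_t$, we have $a_e=M_e/N_{e,t}=M_e/k_e+O(t^{-1/4}|a_e|)$. By (14) and (16),
$$\mathbb E[\|\Pi Z\|^2;\mathcal A_t\cap\mathcal B_t]\le2\sum_e\frac{\mathbb EN_{e,t}}{k_e^2}\|\Pi\xi_e\|^2+O(t^{-3/2})\le\frac{2\Lambda(n+\dim\mathcal X)}{\rho t}+O(t^{-5/4}).$$
Summing (15) over $t$ proves the theorem. ∎

## A.4 Proof of Theorem 3

Here $c>0$ depends only on $K$ and $\alpha$, while $O(\cdot)$ may also depend on $n$.

**The instance.** Let $k=\lfloor n/4\rfloor$ and $\epsilon=T^{-2/3}$. Form $k$ disjoint pairs $\{a_i,b_i\}$. The edge $a_i\to b_i$ has weight $1-\epsilon$. The edge $b_i\to a_i$ has weight $1-\epsilon\theta_i$, with $\theta_i\in[1/2,2]$ unknown. Split the other nodes into two directed cycles, each with at least $k$ nodes and all weights one.

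Let $y_i$ be the mass that an action gives to component $i$, and let $n_i$ be that component's size. At $\epsilon=0$ the reward is $F(y)=\sum_in_i\phi(g(y_i))$. The function $\phi\circ g$ has negative second derivative on $(0,1)$ and infinite slope at zero. So $F$ has a unique maximizer $y^*$, which is interior, and $F(y^*)-F(y)\ge c_0\|y-y^*\|^2$ for some $c_0=c_0(n,K,\alpha)>0$.

By symmetry, all pairs have the same optimal mass $\bar y\le1/k\le1/2$. Put $w=\phi'(g(\bar y))$. One cycle has mass at most $1/2$, so equality of partial derivatives gives $2wg'(\bar y)\ge kg'(1/2)$. Also $g(\bar y)\le K/k$. These two facts give $w\ge c\,n^{\max\{1,1-\alpha\}}$. Therefore
$$w/g(\bar y)=w^{1+1/(1-\alpha)}\ge c\,n^{1+\kappa}.\tag{17}$$

**The regret of an action.** Suppose that a share $s_i$ of the mass of pair $i$ is on $a_i$. Then
$$u_{a_i}=g(y_i)-\epsilon\theta_i[g(y_i)-g(s_iy_i)],\qquad u_{b_i}=g(y_i)-\epsilon[g(y_i)-g((1-s_i)y_i)].$$
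Define
$$\ell_\theta(y,s)=\phi'(g(y))\big\{\theta[g(y)-g(sy)]+g(y)-g((1-s)y)\big\},\qquad \ell_\theta(0,s)=0.$$
By concavity of $\phi$, the reward is at most $F(y)-\epsilon\sum_i\ell_{\theta_i}(y_i,s_i)$. At $y=y^*$, equality holds up to $O(\epsilon^2)$.

Since $\ell$ is nonnegative and smooth near $\bar y$, we have $\ell_\theta(y_i,s)\ge\ell_\theta(\bar y,s)-O(|y_i-\bar y|)$ for all $y_i$. Put $z_i=s_i\bar y$ and $f_\theta(z)=\ell_\theta(\bar y,z/\bar y)$. Absorbing the term $O(\epsilon\|y-y^*\|)$, we find that the regret of the action is at least
$$\frac{c_0}2\|y-y^*\|^2+\epsilon\sum_{i\le k}\big[f_{\theta_i}(z_i)-\min f_{\theta_i}\big]-O(\epsilon^2).\tag{18}$$

On $[0,\bar y]$ we have $f_\theta''\ge cw$. For $\theta$ near $1$, the minimizer $\psi(\theta)$ solves $\theta g'(z)=g'(\bar y-z)$. Thus $\psi(1)=\bar y/2$ and
$$\psi'(1)=\frac{g'(\bar y/2)}{2|g''(\bar y/2)|}>\frac1{4K}.$$
Choose an interval around $1$, independent of $T$, on which $\psi$ is smooth and $\psi'\ge1/(4K)$. There, each bracket in (18) is at least $cw(z_i-\psi(\theta_i))^2$.

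**The information bound.** Draw the $\theta_i$ independently from a fixed van Trees prior on this interval. We may assume that the Bayes regret is at most $\ln^2T$, since otherwise the claim holds. As $T\epsilon^2\to0$, (18) gives $\mathbb E\sum_t\|y_t-y^*\|^2=O(\ln^2T)$.

The edge $b_i\to a_i$ is observed in round $t$ with probability at most $g(y_{i,t})$. By Cauchy–Schwarz, its expected number of observations before round $t$ is at most $tg(\bar y)+O(\sqrt t\ln T)$. For large $T$, each observation has Fisher information $\epsilon/(\theta_i(1-\epsilon\theta_i))\le4\epsilon$ about $\theta_i$. Nothing else carries information about $\theta_i$.

For $T^{3/4}\le t\le T$ and large $T$, the denominator in the van Trees inequality is therefore at most $5\epsilon tg(\bar y)$. Hence
$$\mathbb E(z_{i,t}-\psi(\theta_i))^2\ge\frac1{80K^2\epsilon\,t\,g(\bar y)}.$$
Summing (18) over these rounds gives Bayes regret at least $c\,k\,(w/g(\bar y))\ln T-o(1)$. Now apply (17). ∎

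## A.5 Proof of Theorem 4

Let $\mathcal G$ be the event that $kH^2(\hat\mu_e^{(k)},\mu_e)\le L$ for all $e$ and $k\le T$. By (12), its complement contributes at most $1$ to the regret. Each play of $x^0$ observes any given edge with probability at least $\beta/n$. So the initial phase costs at most $B_0(mn/\beta)\lceil128mL/\rho\rceil$ in expectation.

Consider a later round on $\mathcal G$, and drop the index $t$. The triangle inequality for $H$ gives
$$0\le\bar\mu_e-\mu_e\le2\sqrt{L/N_e},\qquad \delta(\mu_e,\bar\mu_e)\le8L/N_e.$$
In particular, $4\sum_e\delta(\mu_e,\bar\mu_e)\le\rho/4$. By (7) and Lemma 1(b), Lemma 3(b) applies to $\hat x$. By (7) again, its second term is at most $C_\alpha n\Lambda L\sum_ep_e/N_e$. By (10), these terms total at most $C_\alpha nm\Lambda L(1+\ln T)$ in expectation.

For the first term, put $N_1=T^{2/3}L^{1/3}$. Define hybrid weights by $\nu'_e=\mu_e$ if $N_e\ge N_1$, and $\nu'_e=\bar\mu_e$ otherwise. Then $\mu\le\nu'\le\bar\mu$. We use the sensitivity bound
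$$u_v^{\nu'}(\hat x)-u_v^\mu(\hat x)\le\sum_{e=(i,j)}u_i^\mu(\hat x)\,(\nu'_e-\mu_e)\Pr\nolimits_{\nu'}(j\in R_v),\tag{19}$$
a form of the bounds of Wen et al. (2017) and Q. Wang & Chen (2017).

To prove (19), couple the networks through uniform variables $U_e$. Reveal these variables on all edges leaving nodes activated under $\mu$. If $v$ is activated only under $\nu'$, take the last $\mu$-activated node $i$ on a $\nu'$-live path from a seed to $v$. The next edge $e=(i,j)$ has $U_e\in(\mu_e,\nu'_e]$, and the rest of the path uses unrevealed edges. A union bound gives (19).

By monotonicity, $u_v^\mu(x^*)\le u_v^{\nu'}(x^*)$ and $\Pr_{\nu'}(j\in R_v)\le\Pr_{\bar\mu}(j\in R_v)$. Lemma 3(a), (19) and Lemma 1(b) now give
$$\sum_vw_v[u_v^\mu(x^*)-u_v^\mu(\hat x)]\le\gamma_t+\frac{160\Lambda mL}{N_1}+\frac83\Lambda\sum_{e:N_e<N_1}p_e\sqrt{L/N_e}.$$
By (10), the expected sum over rounds is at most
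$$1+160\Lambda mLT/N_1+6\Lambda m\sqrt{LN_1}\le C\,m\Lambda\,T^{1/3}L^{2/3}.\qquad∎$$

## A.6 Proof of Theorem 5

For $\alpha=1$ the reward does not depend on the partition. We may therefore assume that some group $c_0$ has at least two members. Fix $b\in c_0$. Constants below may depend on everything except $T$.

**The instance.** Put $k=\lceil2e\cdot4^{1-\alpha}\rceil$. Reserve $\lceil|c_0|/3\rceil$ members of $c_0\setminus\{b\}$. From the unreserved nodes other than $b$, form $K$ disjoint directed cycles of length $k$ with weights one. This is possible because $n\ge2Kk$.

Every node outside the cycles, except $b$, is a *sink* and receives a weight-one edge from every other node. Each sink has utility $g(1)>3/4$ under every action. So $u_{c_0}\ge1/4$ always.

Let $y_i$ be the mass on cycle $i$ and $z$ the mass on $b$. Let $y^\circ$ maximize the reward subject to $z=0$, with value $F^\circ$. If $\alpha<1$, all groups have positive utility there, since moving toward equal cycle masses would otherwise have infinite slope. Hence the reward is smooth near $(y^\circ,0)$.

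Let $\lambda$ be its largest partial derivative in the $y_i$ at that point. Some $y_i^\circ\le1/K$, and $\phi'\ge1$, so
$$\lambda\ge kg'(1/K)\ge kK/e\ge2K\cdot4^{1-\alpha}.$$
By optimality, $\sum_iy_i^\circ=1$, and every cycle with positive mass has derivative $\lambda$. Add one edge of unknown weight $\theta$ from $b$ into such a cycle. Call the resulting reward $F_\theta(y,z)$.

At $(y^\circ,0)$ we have $\partial_zF_\theta=Kw_b+\theta\lambda$, where $w_b=\phi'(u_{c_0})\le4^{1-\alpha}$. Set $\theta_0=1-Kw_b/\lambda\in[1/2,1)$. Concavity and $\sum_iy_i+z\le1$ give
$$F_\theta(y,z)\le F^\circ+\lambda(\theta-\theta_0)z.\tag{20}$$
Conversely, moving a small mass $z$ from a seeded cycle to $b$ yields $F^\circ+\lambda(\theta-\theta_0)z-O(z^2)$. So there is $c_1>0$ such that $\max F_{\theta_0+\Delta}\ge F^\circ+2c_1\Delta^2$ for all small $\Delta>0$.

**The lower bound.** Take $\Delta=T^{-1/3}$ and $\theta_\pm=\theta_0\pm\Delta$. Let $Y=\lambda\Delta\sum_tz_t$. By (20), the cumulative regret is at least $Y$ under $\theta_-$, and at least $\max\{0,2c_1T^{1/3}-Y\}$ under $\theta_+$.

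The node $b$ has no incoming edge, so the unknown edge is observed in round $t$ with probability at most $Kz_t$. By the chain rule,
$$\mathrm{KL}(P_-\|P_+)=O\Big(\Delta^2\,\mathbb E_-\sum_tz_t\Big)=O(\Delta\,\mathbb E_-Y).$$
If $\mathbb E_-Y\ge T^{1/3}$, we are done. Otherwise the divergence is $O(1)$. The Bretagnolle–Huber inequality for the event $\{Y>c_1T^{1/3}\}$ then shows that one of the two regrets is $\Omega(T^{1/3})$.

**Failure of the plug-in rule.** Fix $\theta\in(\theta_0,1)$. Every action of Algorithm 1 has full support. So with positive probability the first $n$ rounds seed every node, and the unknown edge is blocked whenever it is observed. The estimated network is then exactly the instance with $\theta=0$.

While this remains so, (3), concavity and (20) give $\lambda\theta_0\hat z_t\le\gamma_t$, and hence $z_t\le2\gamma_t$. The probability of seeing the unknown edge live in round $t$ is at most $\min\{\theta,2K\gamma_t\}$. These numbers are below one and summable, so with positive probability this never happens. On that event, (20) shows that the regret of round $t$ is at least $\max F_\theta-F^\circ-O(\gamma_t)$, and $\max F_\theta>F^\circ$. ∎

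## A.7 Time Complexity

Fix $\alpha$ and a basic scheme. If $\alpha<1$, replace $\phi$ on $[0,\rho/2]$ by its tangent at $\rho/2$. The resulting objective is concave. Its range and the Lipschitz constant of its gradient are polynomial in $n$ and $K$.

Both $u_v^\nu(x)$ and the coordinates of $\nabla u_v^\nu(x)$ are expectations of functions of $R_v$ bounded by $K$. So polynomially many simulated live-edge graphs estimate each coordinate of the objective's gradient within $\eta/8$, with high probability.

Run Frank–Wolfe with these estimates. While the estimated maximum of the left side of (3) exceeds $\eta/2$, the selected direction has true slope at least $\eta/4$. A step of inverse-polynomial length then gains $\eta^2/\mathrm{poly}(n,K)$. The procedure thus stops after polynomially many steps, at a point satisfying (3) for the modified objective.

The bound $w_c\le\Lambda$ in Lemma 1(b) used only (3), (5) and $1\le w_c\le u_c^{\alpha-1}$, which all still hold. For $\alpha<1$, it gives $w_c<\phi'(\rho/2)$. So the output lies where the two objectives agree, and it satisfies Definition 1.

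With failure probability $\zeta$, one call takes time $\mathrm{poly}(n,K,1/\eta,\ln(1/\zeta))$. Taking $\zeta=1/(T^2(1+B_T))$ changes the expected regret by at most $1$. Both algorithms therefore run in time $\mathrm{poly}(n,K,T)$.
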